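\documentclass[12pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\Seq}{\mathrm{SeqStep}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf The Price of Adaptive Data Splitting: Sharp Finite-Sample False Discovery Rate Control for Mirror Statistics}
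\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Lin and Liu showed that a general class of mirror statistics controls the false discovery rate (FDR) asymptotically when the data split is fixed, and proposed letting each feature choose its own split by a stopping time. We give finite-sample FDR bounds for the entire adaptive class, with no condition on the signals. Let $\Lambda$ measure the dependence among null features, let $T$ be the number of candidate splits and $N$ the number of candidate thresholds, and add an offset $a$ to the estimated number of false discoveries. In Gaussian models with independent batches and a common correlation matrix, the worst-case FDR exceeds the nominal level $q$ by an amount of exact order $\min\{1,q\Lambda\min(T,\log N)/a\}$. For unrestricted $T$ we also find its asymptotic value. Under a maximal-correlation condition alone, the critical offset has order $\Lambda T\log(eT)$. Without a correction, adaptive splitting can have FDR arbitrarily close to one even for independent features. Finally, under block-independent priors, a rule with finite-sample FDR control is asymptotically Bayes-optimal for true discoveries among all mirror statistics and stopping times, including for sparse signals.
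\end{abstract}

\textbf{Keywords:} data splitting, mirror statistic, optional stopping, weak dependence, worst-case FDR

\section{Introduction}

A feature selection method returns a set $\widehat S$ of features that it declares relevant. When there are many candidates, the usual measure of its error is the false discovery rate \citep{BH95},
\[
\FDR=\E[\FDP],\qquad \FDP=\frac{|\widehat S\cap S_0|}{|\widehat S|\vee1},
\]
where $S_0$ indexes the null features and FDP is the false discovery proportion.

The knockoff filter \citep{BC15} controls the FDR without $p$-values. It gives every feature a signed statistic and counts the large negative values to estimate the number of large positive nulls. Its finite-sample guarantee rests on the null signs being independent fair coins, given the magnitudes and the non-null statistics. Data splitting is a simpler source of signed statistics, but it makes each null sign fair only marginally.

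\subsection{Controlling FDR through mirror statistics}

\citet{Dai23} and \citet{Du23} showed that marginal symmetry suffices asymptotically under weak dependence. \citet{GLL26} enlarged the class of mirror statistics so that each ranking score may use the whole first part of the data. Their Proposition 2.1 gives $\FDP\le q+o_p(1)$ for a fixed split. It assumes a bound on the sum of pairwise maximal correlations and the existence of a constant threshold with small FDP. Its proof compares null counts up to an error $o(p)$, where $p$ is the number of features, and so covers selected sets of size proportional to $p$.

The finite-sample bounds of \citet{BCS20} and \citet{Du23} are stated through the conditional odds of each null sign given all other statistics. \citet{Zhang26} showed that the mirror threshold can fail badly under dependence, and gave repairs that use the joint law of the signs. For pseudo knockoffs whose signs are independent within each of $m$ groups, \citet{CHH19} bounded a ratio of null counts with offset $m$. For independent signs, \citet{KR20} bounded that ratio simultaneously over all thresholds.

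\subsection{Increasing power through adaptive splitting}

Given a prior, \citet{GLL26} derived a Bayes-optimal mirror statistic for a fixed split and a non-vanishing fraction of signals. It parallels the masked likelihood ratio of \citet{SF22}. They then let each feature choose its split by a stopping time, and proved that the resulting adaptive mirror statistic (ADMS) remains marginally symmetric under the null. They did not prove an FDR bound for it. Moreover, as \citet{Gui26} point out, their stopping rule optimizes a chosen reward and need not optimize power. \citet{Gui26} themselves use one stopping time for all hypotheses and control the family-wise error rate.

Information shared across hypotheses is known to complicate optional stopping \citep{WDR25}. Here it creates a problem that marginal validity cannot detect. A feature that stops late has seen the data that largely determine the signs of the features that stopped early, and can choose its rank accordingly. This resembles the bisection attack of \citet{BY20} on random sampling from a stream; see also \citet{Alon21}. Our lower bounds borrow that idea.

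\subsection{Our contribution}

We obtain three results.
\begin{itemize}
\item \emph{Finite-sample FDR control}: Theorem \ref{thm:upper} bounds the FDR of every ADMS, uniformly over the number of features and over the signals. Its first part uses only maximal correlations. For a fixed split it replaces Proposition 2.1 of \citet{GLL26} by a non-asymptotic bound and removes the constant-threshold assumption.
\item \emph{The worst-case FDR}: Proposition \ref{prop:fail} shows that the fixed-split guarantee does not extend to arbitrary stopping times. Theorem \ref{thm:lower} shows that each of the three offsets required by Theorem \ref{thm:upper} has the right order, and identifies the worst-case FDR.
\item \emph{Bayes-optimality over stopping times}: For block-independent priors, Theorem \ref{thm:bayes} compares one valid rule with all adaptive mirror procedures in terms of true discoveries. It holds in finite samples and allows sparse signals.
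\end{itemize}

\subsection{Notation and outline}

The relevant features form $S_1=\{1,\dots,p\}\setminus S_0$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. We write $x_+=\max(x,0)$, and $\log$ is the natural logarithm. Section \ref{sec:upper} gives the upper bounds, Section \ref{sec:lower} the lower bounds, and Section \ref{sec:bayes} the power guarantee. All proofs are in the appendix.

\section{Finite-sample FDR Control}\label{sec:upper}

\subsection{The class of adaptive mirror statistics}

Fix $T$ increasing split ratios. Let $\F_\ell$ be generated by the first part of the data under the $\ell$-th ratio and by any external randomization, so that $\F_1\subseteq\dots\subseteq\F_T$. From the remaining data, feature $j$ obtains a summary statistic and its mirror, $Z_j^\ell=(s_j^\ell,\widetilde s_j^\ell)$.

A \emph{mirror statistic} $M_j^\ell$ is a measurable function of the information in $\F_\ell$ and of $Z_j^\ell$ that changes sign when the two entries of $Z_j^\ell$ are swapped. An \emph{ADMS} is a vector with entries $M_j=M_j^{\tau_j}$, where each $\tau_j\in\{1,\dots,T\}$ is a stopping time for $(\F_\ell)$. This is the class of \citet{GLL26}, and $T=1$ is a fixed split.

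\begin{assumption}[Exchangeability]\label{ass:ex}
For every $j\in S_0$ and every $\ell$, the pair $Z_j^\ell$ is exchangeable given $\F_\ell$.
\end{assumption}

For $\Lambda\ge1$, we consider two inequalities for a finite family $(Z_j)$:
\begin{align}
\Var\sum_jf_j(Z_j)&\le\Lambda\sum_j\Var f_j(Z_j)&&\text{for all bounded }f_j,\label{eq:V}\\
\E\prod_jf_j(Z_j)^{1/\Lambda}&\le\prod_j\{\E f_j(Z_j)\}^{1/\Lambda}&&\text{for all bounded }f_j\ge0.\label{eq:H}
\end{align}

\begin{assumption}[Dependence among nulls]\label{ass:dep}
One of the following holds.
\begin{itemize}
\item[(V)] For every $\ell$, the family $(Z_j^\ell)_{j\in S_0}$ satisfies the variance inequality \eqref{eq:V} given $\F_\ell$.
\item[(H)] For every $\ell$, it satisfies the H\"older inequality \eqref{eq:H} given $\F_\ell$.
\item[(B)] The data form independent batches $B_0,\dots,B_T$, with $\F_\ell=\sigma(B_0,\dots,B_{\ell-1})$. For $j\in S_0$ and $k\ge1$ there is a function $U_j^k$ of $B_k$ such that $Z_j^\ell$ is a function of $(U_j^\ell,\dots,U_j^T)$. For every $k\ge1$, the family $(U_j^k)_{j\in S_0}$ satisfies \eqref{eq:H}.
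\end{itemize}
\end{assumption}

In (B), external randomization is counted as part of $B_0$. Lemma \ref{lem:product} shows that (B) implies (H).

\begin{example}[Maximal correlation]\label{ex:max}
Let $\Gamma$ be the matrix of pairwise maximal correlations of the $Z_j$, with unit diagonal. Then \eqref{eq:V} holds with $\Lambda=\lambda_{\max}(\Gamma)$. Assumption 2.2 of \citet{GLL26} states that $\sum_{i<j}\Gamma_{ij}=O(p^{2\alpha})$ for some $\alpha<1$, which we may take positive. It gives $\Lambda\le1+\|\Gamma-I\|_F=O(p^\alpha)$. If $\Gamma_{ij}\le\rho^{|i-j|}$ with $\rho<1$, then $\Lambda\le(1+\rho)/(1-\rho)$.
\end{example}

\begin{example}[Gaussian sign-flip]\label{ex:gauss}
By Theorem 1(i) of \citet{CDP15}, the coordinates of a Gaussian vector satisfy \eqref{eq:H} if its correlation matrix has largest eigenvalue at most $\Lambda$. Consider a Gaussian linear model with fixed design, and let $Z_j^\ell=(\widehat\beta_j^\ell,-\widehat\beta_j^\ell)$, where $\widehat\beta^\ell$ is the least squares estimate from the remaining data. If these designs have full column rank, then (H) holds with a $\Lambda$ computable from the design alone.

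If the batch Gram matrices $X_k^\top X_k$ are multiples of one matrix $G$, then (B) holds with $U^k=G^{-1}X_k^\top y_k$. Condition (B) also holds for sample means of independent $N(\beta,\Sigma)$ rows.
\end{example}

\subsection{FDR control via an offset}

For $t>0$, define
\[
R^\pm(t)=\#\{j:\pm M_j\ge t\},\qquad V^\pm(t)=\#\{j\in S_0:\pm M_j\ge t\}.
\]

\begin{definition}[$\Seq(q,a,\cT)$]
Fix $q\in(0,1)$, an offset $a\ge0$, and a deterministic set $\cT\subseteq(0,\infty)$. Call $t\in\cT$ feasible if
\[
a+R^-(t)\le qR^+(t).
\]
Select every $j$ such that $M_j\ge t$ for some feasible $t$.
\end{definition}

With $\cT=(0,\infty)$, the offset $a=0$ gives Algorithm 1 of \citet{GLL26}, and $a=1$ gives the knockoff+ threshold.

\begin{theorem}[Finite-sample FDR control]\label{thm:upper}
Apply $\Seq(q,a,\cT)$ with $a>0$ to any ADMS, and suppose Assumption \ref{ass:ex} holds.
\begin{itemize}
\item[(i)] Under (V), if $\delta=\Lambda T\log(eT)/a\le1$, then
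\[
\FDR\le q+C\delta\log^4(e/\delta).
\]
\item[(ii)] Under (H),
\[
\FDR\le q\Bigl(1+\frac{C\Lambda T}{a}\Bigr).
\]
\item[(iii)] Under (B), if $\cT$ has $N$ elements, then for every $T$,
\[
\FDR\le q\Bigl(1+\frac{\Lambda\log_2(eN)}{a}\Bigr).
\]
\end{itemize}
The bounds remain true if the non-null statistics are arbitrary functions of the data.
\end{theorem}

In the next two corollaries, $K$ stands for $\Lambda T\log(eT)$, $C\Lambda T$ and $\Lambda\log_2(eN)$ in cases (i), (ii) and (iii), respectively. The first corollary concerns the original algorithm.

\begin{corollary}[No offset]\label{cor:asym}
Along any sequence of problems satisfying the distributional assumptions of one of the three cases, $\Seq(q,0,\cT)$ has $\FDP\le q+o_p(1)$ provided that $|\widehat S|/K\to\infty$ in probability.
\end{corollary}

For a fixed split under the dependence assumption of \citet{GLL26}, it is therefore enough that $|\widehat S|\gg p^\alpha$. Under geometric decay, $|\widehat S|\to\infty$ is enough. Some condition on $|\widehat S|$ is unavoidable when $a=0$. Indeed, with independent continuous statistics under the global null, the statistic of largest magnitude is positive, and hence selected, with probability $1/2$.

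\begin{corollary}[Exact control]\label{cor:exact}
In case (ii) or (iii), let $0<\epsilon<q$. Then $\Seq(q-\epsilon/2,\,2qK/\epsilon,\,\cT)$ has $\FDR\le q$. Its output contains that of $\Seq(q-\epsilon,0,\cT)$ whenever the latter has at least $4qK/\epsilon^2$ elements.
\end{corollary}

Thus any power guarantee for the uncorrected rule at level $q-\epsilon$ passes to an exactly valid rule, at a cost of at most $4qK/\epsilon^2$ discoveries.

\begin{remark}
If all features share one stopping time $\tau$, then $T$ may be replaced by $1$ in (i) and (ii). To see this, condition on $\F_\ell$ on the event $\{\tau=\ell\}$. The factor $T$ is the price of using different splits for different features.
\end{remark}

\section{Worst-case Analysis}\label{sec:lower}

\subsection{Failure under independence}

Suppose that null features are ranked one at a time, and that each sign is revealed before the next feature is ranked. Insert each new feature below all earlier positive features and above all earlier negative ones. Every sign is a fair coin, yet the final ranking puts all positive nulls above all negative nulls. Feature-specific splits can carry out this scheme.

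\begin{proposition}\label{prop:fail}
Fix $q\in(0,1)$, $a\ge0$ and $\gamma>0$. For each $T$ there is a normal-means model with independent features, $T$ nulls and $\lceil\gamma T\rceil$ signals, and a sign-flip ADMS on $T$ split ratios, with the following properties as $T\to\infty$. The set $\{j:M_j\ge2\}$ equals $S_1$ with probability tending to one, but $\Seq(q,a,(0,\infty))$ has
\[
\FDP\ge\frac1{1+2\gamma}-o_p(1).
\]
\end{proposition}

Here the signals are dense, a constant threshold recovers them exactly, and the summary statistics at every split are independent across features.

\subsection{The worst-case FDR}

Let $\FDR^\star(T,N)$ be the supremum of the FDR of $\Seq(q,a,\cT)$ over all $p$, all models satisfying Assumption \ref{ass:ex} and (B) with constant $\Lambda$, and all ADMS on $T$ splits. Here $|\cT|=N$, and $N=\infty$ means $\cT=(0,\infty)$. Define
\begin{equation}\label{eq:h}
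h(x)=\frac{x}{\log(2-e^{-x})},\qquad x>0.
\end{equation}
The value $h(\log(1/\alpha))$ is the constant in the simultaneous knockoff bound of \citet{KR20} at confidence level $1-\alpha$.

\begin{theorem}[Worst-case FDR]\label{thm:lower}
Let $\Lambda$ be a positive integer, $a\ge1$ and $0<q\le1/4$.
\begin{itemize}
\item[(i)] For $T\ge1$ and $2\le N\le\infty$, put $K^\star=\Lambda\min(T,\log_2N)$. Then
\[
c\min\Bigl(1,\frac{qK^\star}{a}\Bigr)\le\FDR^\star(T,N)-q\le C\min\Bigl(1,\frac{qK^\star}{a}\Bigr).
\]
\item[(ii)] As $\min(a,N)\to\infty$ with $N$ finite, uniformly in $\Lambda$ and $q$,
\[
\sup_T\FDR^\star(T,N)-q=(1+o(1))\Bigl[\min\Bigl\{1,\,q\,h\Bigl(\frac{\Lambda\log N}{a}\Bigr)\Bigr\}-q\Bigr].
\]
\item[(iii)] Let $T\ge2$, $k=\lfloor\log_2T\rfloor$ and $a\le q\Lambda Tk/4$. There is a model satisfying Assumption \ref{ass:ex} and (V), with $\lambda_{\max}(\Gamma)\le\Lambda$ at every split, and an ADMS for which $\Seq(q,a,(0,\infty))$ has $\FDR\ge1-32/k^2$.
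\end{itemize}
\end{theorem}

By (i), for fixed $q$ the worst-case FDR tends to $q$ if and only if $a/K^\star\to\infty$. No finite offset brings it down to $q$, so the reduction of the level in Corollary \ref{cor:exact} is necessary. By (ii), when $\Lambda\log N/a\to0$ the excess is asymptotically $q\Lambda\log N/a$, with constant one. By (iii), the extra factor $\log(eT)$ in Theorem \ref{thm:upper}(i) cannot be removed.

\begin{remark}
The lower bounds in (i) and (ii) use Gaussian normal-means models. For $T\ge2$, every summary statistic is a sample mean and its mirror is its negative. For $T=1$, the non-null summary statistics also carry the null signs. The class permits this, and it explains why the case $\Lambda=T=1$ does not conflict with \citet{BC15}.
\end{remark}

\section{Bayes-optimal Adaptive Splitting}\label{sec:bayes}

We now place a prior on the parameter. Power is averaged over the prior, while FDR control is still required at each fixed parameter value.

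\begin{assumption}[Independent blocks]\label{ass:block}
The features are partitioned into blocks of size at most $\Lambda$. Each block has its own parameters and data, which determine $Z_j^\ell$ and $\one\{j\in S_1\}$ for its features. Under the prior the blocks are independent. The $\sigma$-field $\F_\ell$ is generated by the first parts of their data and by independent external randomization.
\end{assumption}

This covers the block-diagonal design, the paired prior and the many normal-means model studied by \citet{GLL26}. It is not implied by the correlation-decay condition in their optimality result. Competing statistics and stopping times may use the data of all blocks.

For an ADMS $W$ with entries in $\{-1,0,1\}$, put
\[
m_1(W)=\E\,\#\{j\in S_1:W_j=1\},\qquad m_\pm(W)=\E\,\#\{j:W_j=\pm1\}.
\]
Fix $0<\epsilon<q\le1/2$, let $u=q-\epsilon/2$, and consider the program
\begin{equation}\label{eq:program}
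\text{maximize }m_1(W)\quad\text{subject to}\quad m_-(W)\le u\,m_+(W).
\end{equation}
Let $W^\star$ be feasible and within $1$ of the supremum. We evaluate the entries of $W^\star$ in each block from that block's own data and a private copy of everything else, simulated from the prior model. This leaves $m_1$ and $m_\pm$ unchanged and makes the blocks of $W^\star$ independent.

\begin{theorem}[Bayes-optimality]\label{thm:bayes}
Apply $\Seq(q-\epsilon/4,\,3\Lambda/\epsilon,\,\{1\})$ to $W^\star$. This rule has $\FDR\le q$ under every distribution satisfying Assumption \ref{ass:ex} and (B), whether or not the prior is correct. Under Assumption \ref{ass:block}, its expected number of true discoveries $\TP^\star$ satisfies
\[
\TP^\star\ge(1-\epsilon)\sup_M\TP(M,q-\epsilon)-\frac{C\Lambda T}{\epsilon^2}.
\]
The supremum is over all ADMS based on the same pairs $Z_j^\ell$, and $\TP(M,q-\epsilon)$ is the expected number of true discoveries of $\Seq(q-\epsilon,0,(0,\infty))$ applied to $M$.
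\end{theorem}

If $\E|S_1|/(\Lambda T)\to\infty$, take $\epsilon=(\Lambda T/\E|S_1|)^{1/3}$. Then the gap between the two levels and the loss in the power $\TP/\E|S_1|$ are both $O(\epsilon)$, however small the fraction of signals.

\begin{remark}[The reward for optimal stopping]
The Lagrangian $m_1+\lambda(um_+-m_-)$ separates over features. Condition on $\F_\ell$ and the unordered pair $\{s_j^\ell,\widetilde s_j^\ell\}$. Let $\pi(\psi)$ be the probability that a guess $\psi$ identifies $s_j^\ell$, and $\pi_1(\psi)$ the probability that it does so and $j\in S_1$. The term for feature $j$ is maximized by the Snell envelope \citep{Snell52} of the reward
\[
\E\Bigl[\max_\psi\{\pi_1(\psi)+\lambda(1+u)\pi(\psi)-\lambda\}_+\Bigm|\F_\ell\Bigr],
\]
where tied pairs contribute zero. The resulting rule solves \eqref{eq:program} whenever $\lambda\ge0$ makes the constraint an equality. The use of the Snell envelope is due to \citet{GLL26}. The adjustment for true discoveries is analogous to that of \citet{SF22}.
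\end{remark}

\section{Discussion}

For mirror statistics, the costs of dependence and of adaptivity multiply. The critical offset is of order $\Lambda T\log(eT)$ under a maximal-correlation bound and $\Lambda T$ under a H\"older bound. With independent batches, a fixed grid of $N$ thresholds lowers it to $\Lambda\min(T,\log N)$. In that setting Theorem \ref{thm:upper}(iii) gives an explicit correction that allows arbitrarily many candidate splits.

The results have limits. The corrected rule selects either no feature or at least $a/q$ features, so it is of little use when a common factor makes $\Lambda$ comparable to $p$. The lower bounds concern the whole class and use adversarial rankings; they do not show that a particular posterior ranking fails. We have not optimized the power of $\log(e/\delta)$ in Theorem \ref{thm:upper}(i), and it remains open to extend Theorem \ref{thm:bayes} beyond independent blocks.

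\begin{thebibliography}{99}
\small
\bibitem[Alon et al.(2021)]{Alon21} Alon, N., O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev (2021). Adversarial laws of large numbers and optimal regret in online classification. arXiv:2101.09054.

\bibitem[Barber and Cand\`es(2015)]{BC15} Barber, R. F. and E. J. Cand\`es (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2055--2085.

\bibitem[Barber et al.(2020)]{BCS20} Barber, R. F., E. J. Cand\`es, and R. J. Samworth (2020). Robust inference with knockoffs. \emph{Ann. Statist.} 48, 1409--1431.

\bibitem[Ben-Eliezer and Yogev(2020)]{BY20} Ben-Eliezer, O. and E. Yogev (2020). The adversarial robustness of sampling. In \emph{Proceedings of PODS 2020}.

\bibitem[Benjamini and Hochberg(1995)]{BH95} Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57, 289--300.

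\bibitem[Chen et al.(2019)]{CHH19} Chen, J., A. Hou, and T. Y. Hou (2019). A pseudo knockoff filter for correlated features. \emph{Inf. Inference} 8, 313--341.

\bibitem[Chen et al.(2015)]{CDP15} Chen, W.-K., N. Dafnis, and G. Paouris (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280, 643--689.

\bibitem[Dai et al.(2023)]{Dai23} Dai, C., B. Lin, X. Xing, and J. S. Liu (2023). False discovery rate control via data splitting. \emph{J. Amer. Statist. Assoc.} 118, 2503--2520.

\bibitem[Du et al.(2023)]{Du23} Du, L., X. Guo, W. Sun, and C. Zou (2023). False discovery rate control under general dependence by symmetrized data aggregation. \emph{J. Amer. Statist. Assoc.} 118, 607--621.

\bibitem[Gui et al.(2026)]{Gui26} Gui, Y., M. Engelman, P. Herd, K. Sicinski, D. S. Small, and Z. Ren (2026). Adaptive sample splitting for large-scale testing of composite hypotheses. arXiv:2612.44988.

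\bibitem[Guo et al.(2026)]{GLL26} Guo, Y., B. Lin, and J. S. Liu (2026). PRADAS: PRior-Assisted DAta Splitting for false discovery rate control. arXiv:2604.19517.

\bibitem[Katsevich and Ramdas(2020)]{KR20} Katsevich, E. and A. Ramdas (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.} 48, 3465--3487.

\bibitem[Snell(1952)]{Snell52} Snell, J. L. (1952). Applications of martingale system theorems. \emph{Trans. Amer. Math. Soc.} 73, 293--312.

\bibitem[Spector and Fithian(2022)]{SF22} Spector, A. and W. Fithian (2022). Asymptotically optimal knockoff statistics via the masked likelihood ratio. arXiv:2212.08766.

\bibitem[Wang et al.(2025)]{WDR25} Wang, H., S. Dandapanthula, and A. Ramdas (2025). Anytime-valid FDR control with the stopped e-BH procedure. arXiv:2502.08539.

\bibitem[Zhang(2026)]{Zhang26} Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.
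\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proofs}

\subsection{Proof for Theorem \ref{thm:upper}}

Define
\[
\Psi_a=\sup_{t\in\cT}\frac{V^+(t)}{a+V^-(t)}.
\]
A nonempty output equals $\{j:M_j\ge\widehat t\,\}$ for some feasible $\widehat t$, and $a+V^-(\widehat t\,)\le qR^+(\widehat t\,)$. Hence $\FDP\le q\Psi_a$, as in \citet{BC15}. The variable $\Psi_a$ involves only the nulls. We bound it using three lemmas. The first uses the classical Rademacher--Menshov dyadic decomposition.

\begin{lemma}\label{lem:ratio}
Let $Y_1,\dots,Y_n$ be real random variables and $0<\epsilon\le1$. Put
\[
A(t)=\#\{j:Y_j\ge t\},\qquad\mu(t)=\E A(t),\qquad D=\sup_t\{|A(t)-\mu(t)|-\epsilon\mu(t)\}_+.
\]
\begin{itemize}
\item[(a)] If $(Y_j)$ satisfies \eqref{eq:V}, then $\pr(D>x)\le C\Lambda\log^2(e/\epsilon)/(\epsilon x)$ for all $x>0$.
\item[(b)] If $(Y_j)$ satisfies \eqref{eq:H}, then $\E\exp\{\epsilon D/(C\Lambda)\}\le C$.
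\end{itemize}
\end{lemma}

\begin{proof}
Take independent uniform variables $\omega_j$ on $[0,1]$, independent of the $Y_j$, and set
\[
X_j=\mu(Y_j+)+\omega_j\{\mu(Y_j)-\mu(Y_j+)\}.
\]
The family $(X_j)$ inherits \eqref{eq:V} by the conditional variance formula. It inherits \eqref{eq:H} by integrating out the $\omega_j$ and using Jensen's inequality.

If $J$ is an independent uniform index, then $X_J/n$ is the randomized probability transform of $Y_J$ and is uniform. Thus $\sum_j\pr(X_j\in I)=|I\cap[0,n]|$ for every interval $I$. For fixed $t$ we have $A(t)\le\#\{j:X_j\le\mu(t)\}$. Both sides have mean $\mu(t)$, so they agree almost surely. Let $\Delta(I)$ be the centered number of $X_j$ in $I$, and write $\Delta(v)=\Delta((0,v])$. Since $A$ and $\mu$ are left-continuous, rational $t$ suffice in the definition of $D$. Therefore, almost surely,
\[
D\le\sup_{v\ge0}\{|\Delta(v)|-\epsilon v\}.
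\]

Fix a mesh $w>0$. For $0\le i\le k$, let $\mathcal I_{k,i}$ be the partition of $(0,2^kw]$ into $2^i$ equal intervals, and put
\[
Q_k=\sum_{i=0}^k\max_{I\in\mathcal I_{k,i}}|\Delta(I)|.
\]
If $v\le2^kw$ is a multiple of $w$, then $(0,v]$ is a disjoint union of at most one interval from each partition. Between multiples of $w$, the count is monotone and its mean changes by at most $w$. Hence
\begin{equation}\label{eq:chain}
\sup_{v\le2^kw}|\Delta(v)|\le w+Q_k.
\end{equation}

(a) By \eqref{eq:V}, $\E\Delta(I)^2\le\Lambda|I|$. The Cauchy--Schwarz inequality then gives $\E Q_k^2\le(k+1)^2\Lambda2^kw$. Take $w=x/2$ and $k_0=\lceil\log_2(1/\epsilon)\rceil$, so that $\epsilon2^{k_0-1}\le1$. Apply \eqref{eq:chain} on $[0,2^{k_0}w]$ and on each $(2^{k-1}w,2^kw]$ with $k>k_0$. It shows that $D>x$ forces $Q_k>\epsilon2^{k-1}w$ for some $k\ge k_0$. Thus
\[
\pr(D>x)\le\sum_{k\ge k_0}\frac{4(k+1)^2\Lambda}{\epsilon^22^kw}\le\frac{C\Lambda\log^2(e/\epsilon)}{\epsilon x}.
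\]

(b) Applying \eqref{eq:H} with $f_j=\exp(\theta\one_I)$ gives, for every real $\theta$,
\[
\E e^{\theta\Delta(I)/\Lambda}\le\exp\{|I|(e^\theta-1-\theta)/\Lambda\}.
\]
The usual Chernoff argument yields Bernstein's inequality,
\[
\pr\bigl(|\Delta(I)|>\sqrt{2\Lambda|I|z}+\Lambda z\bigr)\le2e^{-z}.
\]
Fix $y\ge1$, and take $w=\Lambda y$ and $k_0=\lceil2\log_2(1/\epsilon)\rceil$. For $k=k_0+r$ with $r\ge0$ and $I\in\mathcal I_{k,i}$, use $z=y(1+r+i)$. The total failure probability is at most
\[
\sum_{r,i\ge0}2^{i+1}e^{-y(1+r+i)}\le12e^{-y}.
\]
Outside the failure event,
\[
w+Q_k\le w\Bigl[1+\sum_{i=0}^k\Bigl\{\sqrt{2^{k-i+1}(1+r+i)}+1+r+i\Bigr\}\Bigr]\le C(1+r)2^{r/2}\,\frac w\epsilon.
\]
For $r\ge1$ and $v>2^{k-1}w$ we have $\epsilon v\ge2^{r-1}w/\epsilon$. Since $C(1+r)2^{r/2}-2^{r-1}$ is bounded above in $r$, \eqref{eq:chain} gives $D\le Cw/\epsilon$. So $\pr(D>C\Lambda y/\epsilon)\le12e^{-y}$ for all $y\ge1$, which proves (b).
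\end{proof}

The second lemma shows that \eqref{eq:H} survives feature-specific stopping.

\begin{lemma}\label{lem:product}
Assume (B). For $j\in S_0$, let $e_j^\ell\ge0$ be a bounded function of $B_0,\dots,B_{\ell-1}$ and $U_j^\ell,\dots,U_j^T$, with $\E[e_j^\ell\mid\F_\ell]\le1$. Then, for any stopping times $\tau_j$,
\[
\E\prod_{j\in S_0}(e_j^{\tau_j})^{1/\Lambda}\le1.
\]
In particular, (B) implies (H).
\end{lemma}

\begin{proof}
Let $\F_{T+1}=\sigma(B_0,\dots,B_T)$ and
\[
L_j^k=\one\{\tau_j\ge k\}+\sum_{\ell<k}\one\{\tau_j=\ell\}\,\E[e_j^\ell\mid\F_k],\qquad1\le k\le T+1.
\]
Then $L_j^1=1$, $L_j^{T+1}=e_j^{\tau_j}$, and $\E[L_j^{k+1}\mid\F_k]\le L_j^k$. The indicators in $L_j^{k+1}$ are $\F_k$-measurable. For $\ell\le k$, the variable $\E[e_j^\ell\mid\F_{k+1}]$ is obtained by integrating out $U_j^{k+1},\dots,U_j^T$, because the batches are independent. Hence, given $\F_k$, the variable $L_j^{k+1}$ is a function of $U_j^k$ alone. By \eqref{eq:H},
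\[
\E\Bigl[\prod_j(L_j^{k+1})^{1/\Lambda}\Bigm|\F_k\Bigr]\le\prod_j(L_j^k)^{1/\Lambda}.
\]
Iterating proves the inequality. For the last claim, take $\tau_j\equiv\ell$ and $e_j^\ell=f_j(Z_j^\ell)/\E f_j(Z_j^\ell)$, the case of a zero mean being trivial. The null pairs $Z_j^\ell$ are jointly independent of $\F_\ell$, so the resulting inequality also holds given $\F_\ell$.
\end{proof}

\begin{lemma}\label{lem:h}
The function in \eqref{eq:h} satisfies $h(x)=1+xg(x)$, where $g$ is continuous and nondecreasing, $g(0+)=1$ and $g(\infty)=1/\log2$.
\end{lemma}

\begin{proof}
Let $\theta=\log(2-e^{-x})$. Then $0<\theta<x$ and $g=1/\theta-1/x$. The limits follow from $\theta=x-x^2+O(x^3)$ at zero and $\theta\to\log2$ at infinity. Since $\theta'=e^{-x-\theta}$, the inequality $g'\ge0$ is equivalent to $\theta e^{\theta/2}\ge xe^{-x/2}$. Dividing by $e^\theta-1=1-e^{-x}$ turns this into $\theta/\sinh(\theta/2)\ge x/\sinh(x/2)$, which holds because $\theta<x$.
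\end{proof}

\noindent\textbf{Reduction for (i) and (ii).} Let $0<\epsilon\le1/3$. Given $\F_\ell$, the set $\{j\in S_0:\tau_j=\ell\}$ is fixed. Apply Lemma \ref{lem:ratio} conditionally to the variables $M_j^\ell$ in this set, and again to the variables $-M_j^\ell$. By Assumption \ref{ass:ex}, the two applications have the same mean function $\mu_\ell$. Summing over $\ell$ and writing $\mu=\sum_\ell\mu_\ell$, we obtain for all $t>0$
\[
V^+(t)\le(1+\epsilon)\mu(t)+D^+,\qquad V^-(t)\ge(1-\epsilon)\mu(t)-D^-.
\]
Here $D_\epsilon=D^++D^-$ is a sum of $2T$ nonnegative variables, each obeying the relevant bound of Lemma \ref{lem:ratio}. Since $(1+\epsilon)/(1-\epsilon)\le1+3\epsilon$, we have $V^+(t)\le(1+3\epsilon)\{V^-(t)+D_\epsilon\}$. Therefore
\begin{equation}\label{eq:Psi}
\Psi_a\le(1+3\epsilon)\max(1,D_\epsilon/a).
\end{equation}

\noindent\textbf{Proof of (i).} Each summand $D$ of $D_\epsilon$ has $\pr(D>x)\le\nu/x$, where $\nu=C\Lambda\log^2(e/\epsilon)/\epsilon\ge\Lambda$. Since $a\ge\Lambda$, integrating this tail gives $\E\min(D,a)\le\nu\log(ea/\Lambda)$. If $D_\epsilon>a$, the truncated summands add up to at least $a$. Hence
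\[
\pr(D_\epsilon>a)\le\frac{2T\nu\log(ea/\Lambda)}a.
\]
Also $\log(ea/\Lambda)=\log\{eT\log(eT)/\delta\}\le2\log(eT)\log(e/\delta)$. Taking $\epsilon=v/3$ in \eqref{eq:Psi} gives
\begin{equation}\label{eq:tailV}
\pr(\Psi_a>1+v)\le C\delta\log(e/\delta)\,\frac{\log^2(e/v)}v,\qquad0<v\le1.
\end{equation}
Since $\FDP\le\min(1,q\Psi_a)$,
\[
\FDR\le q+\delta+\int_\delta^1\pr(\Psi_a>1+v)\,dv+\pr(\Psi_a>2)\le q+C\delta\log^4(e/\delta).
\]

\noindent\textbf{Proof of (ii).} Lemma \ref{lem:ratio}(b) and convexity of the exponential give $\E\exp\{\epsilon D_\epsilon/(2CT\Lambda)\}\le C$. Suppose $\Psi_a>1+v$. By \eqref{eq:Psi}, this implies $D_{v/3}>a$ if $v\le1$, and $D_{1/3}>a(1+v)/2$ if $v>1$. In both cases,
\begin{equation}\label{eq:tailH}
\pr(\Psi_a>1+v)\le C\exp\{-va/(C\Lambda T)\}.
\end{equation}
Integrating over $v>0$ gives $\E\Psi_a\le1+C\Lambda T/a$.

\medskip
\noindent\textbf{Proof of (iii).} We use the exponential tilt of \citet{KR20}. Fix $t\in\cT$ and $x>0$, let $\theta=\log(2-e^{-x})$, and put
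\[
e_j^\ell=\exp\bigl(\theta\one\{M_j^\ell\ge t\}-x\one\{M_j^\ell\le-t\}\bigr).
\]
Assumption \ref{ass:ex} and the identity $e^\theta+e^{-x}=2$ give $\E[e_j^\ell\mid\F_\ell]=1$. By Lemma \ref{lem:product},
\[
\E\exp[\{\theta V^+(t)-xV^-(t)\}/\Lambda]\le1.
\]
The event $V^+(t)\ge h(x)\{a+V^-(t)\}$ is the event $\theta V^+(t)-xV^-(t)\ge xa$. Markov's inequality and a union bound over $\cT$ yield
\begin{equation}\label{eq:tailB}
\pr\{\Psi_a\ge h(x)\}\le Ne^{-xa/\Lambda}.
\end{equation}
Let $\zeta$ be a standard exponential variable. Since $h$ is continuous and increasing, \eqref{eq:tailB} says that $\Psi_a$ is stochastically dominated by $h(\Lambda(\log N+\zeta)/a)$. By Lemma \ref{lem:h},
\begin{equation}\label{eq:dom}
\FDR\le q\,\E h\Bigl(\frac{\Lambda(\log N+\zeta)}a\Bigr)\le q\Bigl(1+\frac{\Lambda(\log N+1)}{a\log2}\Bigr).
\end{equation}
This completes the proof. \qed

\subsection{Proof for Corollaries \ref{cor:asym} and \ref{cor:exact}}

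Consider the rule with no offset and a nonempty output. For every $L\ge1$,
\[
\FDP\le\Psi_{LK}\,\frac{LK+V^-(\widehat t\,)}{R^+(\widehat t\,)}\le\Psi_{LK}\Bigl(q+\frac{LK}{|\widehat S|}\Bigr).
\]
For each $v>0$, the bounds \eqref{eq:tailV}, \eqref{eq:tailH} and \eqref{eq:tailB} show that $\pr(\Psi_{LK}>1+v)\to0$ as $L\to\infty$, uniformly over problems. Taking the limit along the sequence first, and then letting $L\to\infty$, proves Corollary \ref{cor:asym}.

For Corollary \ref{cor:exact}, Theorem \ref{thm:upper} gives $\FDR\le(q-\epsilon/2)\{1+\epsilon/(2q)\}\le q$. If $R^-(t)\le(q-\epsilon)R^+(t)$ and $R^+(t)\ge4qK/\epsilon^2$, then $2qK/\epsilon+R^-(t)\le(q-\epsilon/2)R^+(t)$. So $t$ is feasible for the corrected rule. \qed

\subsection{Proof for Proposition \ref{prop:fail} and Theorem \ref{thm:lower}}

Consider a game with $d$ rounds. In each round, a player who has seen the earlier outcomes chooses finitely many fair coins, gives each a score in $\cT$, and tosses them. At the end the player names some $t\in\cT$. Let $n_+$ and $n_-$ count the heads and the tails with score at least $t$. With $b=(a+1)/\Lambda$, the payoff is
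\[
\min\Bigl(1,\frac{qn_+}{b+n_-}\Bigr).
\]

\begin{lemma}\label{lem:game}
If $T\ge d+1$ or $T=d=1$, then $\FDR^\star(T,N)$ is at least the expected payoff of any deterministic strategy.
\end{lemma}

\begin{proof}
The game tree is finite, so the number of coins is bounded. Reserve a block of $\Lambda$ null features for each coin that may be used in each round, and reserve sufficiently many signals. Let the rows of the data be independent $N(\beta,\Sigma)$ vectors with unit variances. The correlation is $\rho\in(0,1)$ within each null block and zero elsewhere, so $\lambda_{\max}(\Sigma)\le\Lambda$. Batch $B_k$ has $n^{T-k}$ rows. Let $s_j^\ell$ be the mean of column $j$ over $B_\ell,\dots,B_T$, and let $\widetilde s_j^\ell=-s_j^\ell$. Assumption \ref{ass:ex} and (B) hold by Example \ref{ex:gauss}.

A block reserved for round $\ell$ has $\tau_j=\ell$. Its coin is the sign of the sum of its first column over $B_\ell$. These coins are independent and fair, and those of earlier rounds are $\F_\ell$-measurable. Set $M_j=\eta_j\sgn(s_j^\ell)$, where $\eta_j$ is the score that the strategy gives the coin, or zero if the coin is unused. As $n\to\infty$ and $\rho\to1$, with probability tending to one every such $\sgn(s_j^\ell)$ equals the coin of its block. On this event $V^\pm(t)=\Lambda n_\pm$.

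The signals use split $T$. If $T\ge d+1$, all coins are $\F_T$-measurable. If $T=d=1$, append the coins to both entries of each signal's pair. In either case the signals' scores may depend on all coins. Give score $t$ to exactly
\[
s=\bigl\lceil(a+\Lambda n_-)/q-\Lambda n_+\bigr\rceil_+
\]
signals and score zero to the others, and let each sign be that of the sample mean. As the signal means tend to infinity, all these signs are positive with probability tending to one.

On the intersection of the two events, $t$ is feasible. Lowering the threshold adds only nulls, so $\FDP\ge\Lambda n_+/(\Lambda n_++s)$. If $s=0$, this ratio is one. Otherwise $\Lambda n_++s\le(a+\Lambda n_-)/q+1\le\Lambda(b+n_-)/q$. In both cases the FDP is at least the payoff. Taking the limits proves the lemma.
\end{proof}

\noindent\textbf{Bisection.} Start with $2^d$ candidate thresholds in $\cT$. In each round, toss a group of coins whose common score is the largest threshold in the lower half of the current candidates. After seeing the outcomes, either \emph{keep} the group by retaining the lower half, or \emph{discard} it by retaining the upper half. After $d$ rounds one threshold $t$ remains, and the groups with score at least $t$ are exactly those that were kept.

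\medskip
\noindent\textbf{Proof of Proposition \ref{prop:fail}.} Use bisection for $d=T$ rounds with thresholds in $(0,1)$. Toss one coin per round and keep it if it shows heads. Then $n_-=0$ and $n_+=T/2+o_p(T)$. Realize the nulls as in Lemma \ref{lem:game} with $\Lambda=1$; this needs only $T$ splits. Give every signal the score $2$, and let $n$ and the signal means grow fast enough with $T$. With probability tending to one, $\{j:M_j\ge2\}=S_1$ and $t$ is feasible, with $V^+(t)=n_+$. Then $\FDP\ge n_+/(n_++\lceil\gamma T\rceil)$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}(i).} The upper bound follows from Theorem \ref{thm:upper}(ii) and (iii) and from $\FDR\le1$. For the lower bound, take $d=\min(T-1,\lfloor\log_2N\rfloor)$ if $T\ge2$, and $d=1$ if $T=1$. Then $d/b\ge K^\star/(4a)$. By Lemma \ref{lem:game}, it suffices to achieve an expected payoff of $q+c\min(1,qd/b)$.

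\emph{Case 1: $b\le d/8$.} Toss one coin per round and keep the heads. Then $n_-=0$, and $n_+\ge d/2$ with probability at least $1/2$. Put $y=qd/(2b)\ge4q$. Since $q\le\min(1,y)/4$, the expected payoff is at least
\[
\tfrac12\min(1,y)\ge q+\tfrac14\min(1,y).
\]

\emph{Case 2: $b>d/8$.} Let $m=\lceil(24b/d)^2\rceil$, so that $24b/d\le\sqrt m\le26b/d$ and $b\le dm$. In round $\ell$, toss $m$ coins and keep them if their sum $\sigma_\ell$ (heads minus tails) is positive. In the first round also toss $dm$ extra coins, with sum $\sigma_0$, scored at the largest of the $2^d$ thresholds. Then $n_++n_-$ lies in $[dm,2dm]$ and is independent of $\sigma_0$, while
\[
n_+-n_-=\sigma_0+\sum_{\ell=1}^d(\sigma_\ell)_+.
\]
Put $z=(n_+-n_--b)/(n_++n_-+b)<1$. Then
\[
\frac{n_+}{b+n_-}=\frac{1+z}{1-z}\ge1+2z.
\]
As $q(1+2z)\le1$, the payoff is at least $q(1+2z)$. H\"older's inequality gives $\E|\sigma_1|\ge(\E\sigma_1^2)^{3/2}/(\E\sigma_1^4)^{1/2}\ge\sqrt{m/3}$, so $\E(\sigma_1)_+\ge\sqrt m/4$. The term involving $\sigma_0$ contributes zero to $\E z$. Therefore
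\[
\E z\ge\frac{d\sqrt m/4}{3dm}-\frac b{dm}\ge\frac1{24\sqrt m}\ge\frac d{624\,b}.
\]
This proves (i).

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}(ii).} Put $x=\Lambda\log N/a$. With $g$ as in Lemma \ref{lem:h},
\[
\min\{1,qh(x)\}-q=\min\{1-q,\,qxg(x)\}.
\]
The function $g$ is continuous with positive finite limits at $0$ and $\infty$. Hence $g(\lambda x)/g(x)\to1$ as $\lambda\to1$, uniformly in $x$. By dominated convergence,
\[
\E h(x(1+\zeta/\log N))-1=(1+o(1))\,xg(x)
\]
uniformly in $x$. The upper bound now follows from \eqref{eq:dom}.

For the lower bound, let $t_1<\dots<t_N$ be the thresholds. Put $x_0=(\log N-\log\log N)/b$, so that $x_0/x\to1$. For $i=1,\dots,N$ in turn, toss a run of coins with score $t_i$, one per round. The run succeeds as soon as its own counts satisfy $n_+\ge h(x_0)(b+n_-)$, and it is abandoned after $L$ tosses. Stop at the first success and name $t_i$; if all runs fail, name $t_N$. Earlier runs have lower scores and do not count toward the payoff.

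Let $\theta=\log(2-e^{-x_0})$. In an unlimited run, $\exp(\theta n_+-x_0n_-)$ is a mean-one martingale that tends to zero. The run succeeds when this martingale reaches $e^{x_0b}$, and at that time its value is below $2e^{x_0b}$. By optional stopping, the success probability is at least $e^{-x_0b}/2=\log N/(2N)$.

The runs are independent. So, as $L\to\infty$, the probability that all fail has a limit of at most $N^{-1/2}$. When all fail, the payoff is that of the $L$ coins of the last run, and the payoff of $L$ fair coins tends to $q$ in probability. Lemma \ref{lem:game} with $d=NL$ gives
\[
\sup_T\FDR^\star(T,N)\ge q+(1-N^{-1/2})\min\{1-q,\,qx_0g(x_0)\}.
\]
This matches the upper bound and proves (ii).

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}(iii).} All features are null. For each $\ell\ge1$, batch $B_\ell$ consists of $k$ independent fair signs $\xi_1,\dots,\xi_k$. For $1\le i<2^k$, let $w_i$ be the product of those $\xi_r$ for which $2^{r-1}$ appears in the binary expansion of $i$. These Walsh functions are fair and pairwise independent. Attach $\Lambda$ features to each $w_i$. They have $\tau_j=\ell$, the pair $(w_i,-w_i)$ at split $\ell$, and the pair $(0,0)$ at other splits. Assumption \ref{ass:ex} holds. At each split, $\Gamma$ is block diagonal with blocks of size at most $\Lambda$, so $\lambda_{\max}(\Gamma)\le\Lambda$ and (V) holds.

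Let $J$ be the number of leading plus signs among $\xi_1,\dots,\xi_k$, and put $G_\ell=2^J-1$. Then $w_i=1$ for all $i\le G_\ell$. Maintain an open interval, initially $(0,1)$. In round $\ell$, write it as $(\eta_{2^k},\eta_0)$ and give $w_1,\dots,w_{2^k-1}$ equally spaced scores $\eta_1>\dots>\eta_{2^k-1}$ inside it. The features attached to $w_i$ have statistic $w_i\eta_i$. Then replace the interval by $(\eta_{G_\ell+1},\eta_{G_\ell})$. Every $t$ in the final interval has
\[
V^-(t)=0,\qquad V^+(t)=\Lambda\sum_{\ell=1}^TG_\ell.
\]
The $G_\ell$ are independent. Since $\pr(J\ge r)=2^{-r}$ for $r\le k$, we have $\E G_\ell=k/2$ and $\E G_\ell^2\le2^{k+1}\le2T$. By Chebyshev's inequality, $\sum_\ell G_\ell\ge Tk/4$ with probability at least $1-32/k^2$. On that event $t$ is feasible and $\FDP=1$. \qed

\subsection{Proof for Theorem \ref{thm:bayes}}

Theorem \ref{thm:upper}(iii) with $N=1$ bounds the FDR by $(q-\epsilon/4)\{1+\epsilon/(3\log2)\}$. This is at most $q$ because $q\le1/2$. The power bound has two steps.

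\medskip
\noindent\textbf{Step 1: every competitor is nearly matched by a feasible point of \eqref{eq:program}.} Fix an ADMS $M$. Let $\widehat t$ be its cutoff at level $q-\epsilon$, with $\widehat t=\infty$ if nothing is selected. Consider the three counts
\[
A_1(t)=\#\{j\in S_1:M_j\ge t\},\qquad A_\pm(t)=R^\pm(t).
\]
For $i\in\{1,+,-\}$, put $c_i=\E A_i(\widehat t\,)$. Then $c_1=\TP(M,q-\epsilon)\le c_+$ and $c_-\le(q-\epsilon)c_+$. Let $\mu_i^\ell(t)$ be the conditional mean, given $\F_\ell$, of the contribution to $A_i(t)$ from the features with $\tau_j=\ell$.

Given $\F_\ell$ the blocks remain independent. H\"older's inequality within each block shows that the family $(Z_j^\ell,\one\{j\in S_1\})_j$ satisfies \eqref{eq:H} conditionally. Put $\gamma=\epsilon/8$. Applying Lemma \ref{lem:ratio}(b) for each $\ell$ and summing,
\begin{equation}\label{eq:comp}
\E\sup_{t>0}\Bigl\{\Bigl|A_i(t)-\sum_\ell\mu_i^\ell(t)\Bigr|-\gamma\sum_\ell\mu_i^\ell(t)\Bigr\}_+\le\kappa,\qquad\kappa=\frac{C\Lambda T}\epsilon.
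\end{equation}

Using fresh external randomization, draw $t^\ell$ from the conditional law of $\widehat t$ given $\F_\ell$. Define
\[
W_j^\ell=\sgn(M_j^\ell)\,\one\{|M_j^\ell|\ge t^\ell\},\qquad W_j=W_j^{\tau_j}.
\]
This is an ADMS. Given $\F_\ell$, the threshold $t^\ell$ is independent of the parameter and the remaining data, and the function $\mu_i^\ell$ is fixed. Hence
\[
m_i:=m_i(W)=\sum_\ell\E\mu_i^\ell(t^\ell)=\sum_\ell\E\mu_i^\ell(\widehat t\,).
\]
By \eqref{eq:comp}, $|c_i-m_i|\le\gamma m_i+\kappa$.

If $c_1\le\kappa/\gamma$, the claimed inequality for this $M$ is trivial. Otherwise $\kappa\le\gamma c_1\le\gamma c_+$, and therefore
\[
m_1\ge\frac{1-\gamma}{1+\gamma}\,c_1,\qquad m_+\ge\frac{1-\gamma}{1+\gamma}\,c_+,\qquad m_-\le\frac{q-\epsilon+\gamma}{1-\gamma}\,c_+.
\]
Since $\gamma\le1/16$, we have $(1+\gamma)/(1-\gamma)^2\le1+4\gamma$. Thus $m_-/m_+\le q-\epsilon+3\gamma\le u$. So $W$ is feasible for \eqref{eq:program}, and
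\[
m_1(W^\star)\ge(1-\epsilon)c_1-1.
\]

\noindent\textbf{Step 2: the rule nearly attains $m_1(W^\star)$.} From now on, $m_1$, $m_\pm$ and the counts refer to $W^\star$ at threshold $1$. Let $Y=(q-\epsilon/4)A_+-A_-$. The rule selects $\{j:W_j^\star=1\}$ if $Y\ge a=3\Lambda/\epsilon$, and nothing otherwise. Hence
\[
m_1-\TP^\star=\E[A_1\one\{Y<a\}].
\]
Feasibility gives $\E Y\ge\epsilon m_+/4$. Independence of the blocks gives $\Var Y\le2\Lambda m_+$ and $\Var A_1\le\Lambda m_1$.

If $m_+\le8a/\epsilon$, the loss is at most $m_1\le m_+\le24\Lambda/\epsilon^2$. Otherwise Chebyshev's inequality gives $\pr(Y<a)\le128\Lambda/(\epsilon^2m_+)$. By the Cauchy--Schwarz inequality,
\[
\E[A_1\one\{Y<a\}]\le m_1\pr(Y<a)+\sqrt{\Var(A_1)\,\pr(Y<a)}\le\frac{C\Lambda}{\epsilon^2}.
\]
Combining the two steps and taking the supremum over $M$ completes the proof. \qed

\end{document}
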